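# Robust Markov Decision Processes without Model Estimation or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust Markov decision processes (MDPs) with an $f$-divergence penalty, learned from one trajectory with $O(|\mathcal S||\mathcal A|)$ storage. Yang, Wang, Kozuno, Jordan and Zhang obtained an error of order $T^{-1/3}$ after $T$ steps, assuming fast mixing and a smooth, strongly concave dual objective. We remove these assumptions and obtain the order $T^{-1/2}$. For the $\chi^2$ penalty with weight $\lambda$, horizon $H=(1-\gamma)^{-1}$ and accuracy $\varepsilon\le1$, our algorithm needs
$$\widetilde O\Big(\frac{H^3(1+H/\lambda)}{d_{\min}\varepsilon^2}+t_{\rm hit}\Big)$$
steps of any irreducible behavior chain. Here $d_{\min}$ is the least stationary probability of a state-action pair and $t_{\rm hit}$ is the maximal hitting time between states. Both terms are necessary, even with unlimited memory. If the behavior policy changes over time, the algorithm still works, but its additive term gains a factor $H$. We prove that avoiding this factor takes $\widetilde\Omega(|\mathcal S|^2/H^3)$ bits of memory.

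## 1 Introduction

A policy trained in one environment is often deployed in a slightly different one. Robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) guard against this by letting an adversary perturb the transitions. Yang et al. (2023) charged the adversary $\lambda$ times an $f$-divergence. They showed that the resulting problem can be learned without storing a transition model and without an optimization oracle.

Their algorithms use order $\varepsilon^{-4}$ samples from a generative model (their Theorem 4.2) and order $\varepsilon^{-3}$ steps of a Markov trajectory (their Theorem 5.1). For the $\chi^2$ penalty with $\lambda=H$ and mixing time $t_{\rm mix}$, the second bound is
$$\widetilde O\Big(\frac{H^{9}(H^6+t_{\rm mix}^3)}{d_{\min}^9\,\varepsilon^3}\Big).$$

A learner that stores its data can reuse one tour of the state space for every step of value iteration. A model-free learner must instead wait for the trajectory to carry new values from state to state. This raises the following question.

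> *How many additional samples does robust learning from a trajectory need when the model cannot be stored?*

**Contributions.** The answer depends on whether the behavior policy is stationary.

Section 4 gives an algorithm that stores $O(1)$ numbers per state-action pair and does $O(1)$ amortized work per observation. It needs neither smoothness nor strong concavity, and it also returns an $\varepsilon$-optimal policy. With a generative model it uses $\widetilde O(|\mathcal S||\mathcal A|KH^3/\varepsilon^2)$ samples. The constant $K$ depends on the penalty, and $K=O(1+H/\lambda)$ for $\chi^2$.

Our main result, Theorem 5.1, is that the same algorithm needs only
$$\widetilde O\big(KH^3/(d_{\min}\varepsilon^2)+t_{\rm hit}\big)$$
steps under a stationary behavior policy. The hitting time is multiplied neither by the horizon nor by any robustness parameter, apart from logarithms. Theorem 5.2 gives a matching lower bound for $\chi^2$, for every $\lambda>0$.

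Section 6 allows the behavior policy to depend on the current estimates, a case left open by Yang et al. (2023). The additive term becomes $H$ times a cover time. We show that this is unavoidable with nearly linear memory, although one cover time suffices with unlimited memory.

**Related Work.** For constrained robust MDPs with a generative model, Shi et al. (2023) proved sharp model-based bounds, and Wang et al. (2024) analyzed variance-reduced Q-learning for KL balls. On a trajectory, Jiao and Li (2026) gave a model-free method for total variation balls. Its leading term exceeds the minimax rate by a factor $H$, and its additive term is $Ht_{\rm mix}/d_{\min}$. The penalized problem is equivalent to control under a recursive optimized certainty equivalent (Ben-Tal and Teboulle, 2007). The bounds of Mortensen and Talebi (2026) and Bahrami et al. (2026) for that problem are model-based, use a generative model, and leave gaps in $H$.

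For non-robust MDPs, Li et al. (2020) obtained $\widetilde O(H^3/(d_{\min}\varepsilon^2)+Ht_{\rm mix}/d_{\min})$. Closest to our additive term is Peng (2026). By following a particle backward in time, that work bounds ordinary Q-learning by a statistical term of order $H^4$ plus a transient governed by hitting times. We also follow a backward path. In the robust problem, however, its transitions are chosen by an adversary that depends on the data. Lemma 5.2 handles this dependence and is our main new tool.

We borrow variance reduction and monotone iterates from Sidford et al. (2018) and Wainwright (2019), and the total variance argument from Azar et al. (2013). Wang et al. (2026) bound the sampling variance through the worst-case kernel for KL balls, in the spirit of our Lemma 3.1. Noisy interval elimination appears in Agarwal et al. (2011). The comparison of local times in Lemma 5.1 follows Kahn et al. (2000). Our memory bound is a reduction from hidden pointer chasing (Assadi et al., 2019, 2024).

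Section 2 fixes notation and Section 3 studies the penalized operator. Sections 4–6 treat the three ways of collecting data, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, $H=(1-\gamma)^{-1}$ and $\mathcal V=[0,H]^{\mathcal S}$. A pair $x\in\mathcal X$ has nominal transition law $P_x$ and mean reward $R(x)\in[0,1]$. We write $qV=\sum_sq(s)V(s)$ and $\|\cdot\|$ for the maximum norm. The letter $c$ denotes sufficiently large universal constants. The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors.

**Distributionally Robust Optimization.** Fix $\lambda>0$. Let $D_f(q\|p)=\sum_sp(s)f(q(s)/p(s))$ if $q\ll p$, and $+\infty$ otherwise. The choice $f(w)=(w-1)^2$ gives $\chi^2(q\|p)$.

**Assumption 2.1.** The function $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $f(1)=0$, and $\phi(z):=\sup_{w\ge0}\{wz-\lambda f(w)\}$ is finite at some $z>H$.

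This is assumed throughout. For differentiable $f$, nonnegativity is only a normalization, since subtracting $f'(1)(w-1)$ does not change $D_f$. Finiteness holds whenever $f(w)/w\to\infty$.

The function $\phi$ is convex and nondecreasing, with $\phi(0)=0$ and $\phi(z)\ge z$. Let $\mathcal W$ be the set of its subgradients at points of $[-H,H]$, and let $L=\max\mathcal W\ge1$. Define
$$g(\eta,v)=\eta-\phi(\eta-v),\qquad J_x(\eta,V)=P_x\,g(\eta,V),\qquad \mathrm{pen}_x(q)=\lambda D_f(q\|P_x).$$
On $[0,H]^2$, the function $g$ is concave in $\eta$, nondecreasing in $v$, and $L$-Lipschitz in each argument. For $V\in\mathcal V$,
$$\mathcal R_x(V):=\min_q\{qV+\mathrm{pen}_x(q)\}=\max_{\eta\in\mathbb R}J_x(\eta,V).\tag{1}$$

Indeed, the Fenchel–Young inequality gives "$\ge$". Since $1\in\partial\phi(0)$, the maximum is attained at some $\eta\in[0,H]$. The first-order condition there gives $w(s')\in\partial\phi(\eta-V(s'))\subseteq\mathcal W$ with $P_xw=1$. The law $q_x^V:=wP_x$ then attains equality. In particular,
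$$q_x^V\le LP_x,\qquad \mathcal R_x(V')-\mathcal R_x(V)\le q_x^V(V'-V).\tag{2}$$

**Robust Markov Decision Processes.** Let $V_Q(s)$ be $\max_aQ(s,a)$ clipped to $[0,H]$. The operator
$$\mathcal TQ(x)=R(x)+\gamma\mathcal R_x(V_Q)$$
is a monotone $\gamma$-contraction. Its fixed point $Q^*\in[0,H]^{\mathcal X}$ is the optimal robust Q-function (Yang et al., 2023, Proposition 3.1), and $V^*=V_{Q^*}$. The robust value of a deterministic policy $\pi$ solves $Q^\pi(x)=R(x)+\gamma\mathcal R_x(V^\pi)$ with $V^\pi(s)=Q^\pi(s,\pi(s))$.

**Data.** At step $t$ a pair $x_t$ is chosen using the past and independent randomness. The learner then sees $(r_t,s_t')$, drawn from a fixed law depending only on $x_t$. Here $r_t\in[0,1]$ has mean $R(x_t)$ and $s'_t\sim P_{x_t}$. On a trajectory, $s_t'$ is the state of $x_{t+1}$.

## 3 Variance of the Penalized Form

The penalty enters our bounds through
$$K=L+H\chi_f,\qquad \chi_f=\sup\frac{\chi^2(q\|p)}{1+\lambda D_f(q\|p)},$$
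where the supremum is over finitely supported laws $q\ll p$ whose density takes values in $\mathcal W$.

**Proposition 3.1.** *Always $K\le 2HL$. If $\phi'$ exists and is $1/(\lambda\sigma)$-Lipschitz on $[-H,H]$, then $K\le1+3H/(\lambda\sigma)$.*

The second case is the smoothness condition used by Yang et al. (2023). The $\chi^2$ penalty satisfies it with $\sigma=2$, since $\phi'(z)=(1+z/(2\lambda))_+$.

For a reference function $\bar V\in\mathcal V$, define the dual gap $G_x(\eta)=\mathcal R_x(\bar V)-J_x(\eta,\bar V)$ and
$$\sigma_x^2=\inf_q\Big\{\mathrm{Var}_q(\bar V)+H^2\chi^2(q\|P_x)+LH\big(q\bar V+\mathrm{pen}_x(q)-\mathcal R_x(\bar V)\big)\Big\}.$$
The next two lemmas show that $\sigma_x^2$ controls the sampling noise and has a small discounted sum.

**Lemma 3.1.** *For $\eta\in[0,H]$ we have $|g(\eta,\bar V)|\le LH$ and $\mathrm{Var}_{P_x}g(\eta,\bar V)\le6\sigma_x^2+4LH\,G_x(\eta)$.*

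**Lemma 3.2.** *Suppose $\|\bar V-V^*\|\le u$, and let $U\in\mathcal V$. Let $x_t=(s_t,a_t)$ evolve by $s_{t+1}\sim q^U_{x_t}$, with arbitrary actions. Then*
$$\gamma\,\mathbb E\sum_{t\ge0}\gamma^t\sigma^2_{x_t}\le10KH^2\big(1+u+\|U-V^*\|\big).$$

The third lemma replaces strong concavity. An approximate dual maximizer remains useful after $V$ moves, even if it is far from every exact maximizer.

**Lemma 3.3.** *Let $\bar\eta\in[0,H]$, $\bar G=G_x(\bar\eta)$ and $I=[\bar\eta-2u,\bar\eta+2u]\cap[0,H]$. Let $V\in\mathcal V$ satisfy $\|V-\bar V\|\le2u$.*

*(a) We have $\max_{\eta\in I}J_x(\eta,V)\ge\mathcal R_x(V)-\bar G$.*

*(b) For $\eta\in I$, the function $Y=g(\eta,V)-g(\bar\eta,\bar V)$ satisfies $|Y|\le4Lu$ and $\mathrm{Var}_{P_x}Y\le4Lu\,(10u+2\bar G-P_xY)$.*

## 4 Results with a Generative Model

The algorithm and lemmas of this section apply to any order of the observations. Fix a budget $T$, an accuracy $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let $k$ be the least positive integer with $LH(2/3)^{k-1}\le\varepsilon/(30000kH)$. Set
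$$\theta=\frac1{30000kH},\qquad \iota=\log\frac{9|\mathcal X|^2TLH}{\varepsilon\delta},\qquad E=1+\Big\lceil\log_2\frac H\varepsilon\Big\rceil,\qquad W=\Big\lfloor\frac T{2E}\Big\rfloor,$$
$$n_1=\Big\lceil\frac{KH\iota}{\theta^2\varepsilon^2}\Big\rceil,\qquad n_2=\Big\lceil\frac{L\iota}{\theta^2}\Big\rceil,\qquad m=kn_2.$$
Then
$$k,E=O(\iota),\qquad kn_1+Hm=O(\iota^4KH^3/\varepsilon^2).\tag{3}$$

### 4.1 Estimating $\mathcal TQ$

A *search* belongs to one pair and advances only when that pair is observed. It starts from an interval $I\subseteq[0,H]$ and has $k$ stages of $n$ visits each.

In stage $j$, it averages a sample objective $Y(\eta)$ at the two trisection points $\eta_1<\eta_2$ of the current interval. Call the averages $\widehat F_j(\eta_1)$ and $\widehat F_j(\eta_2)$. It discards the right third if $\widehat F_j(\eta_1)\ge\widehat F_j(\eta_2)$, and the left third otherwise. Its output $(\hat\eta,\widehat F)$ is $(\eta_1,\widehat F_k(\eta_1))$ from the last stage.

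The objective may increase while the search runs, so no pair has to wait for another.

**Lemma 4.1.** *Let $F_1\le\dots\le F_k$ be concave, $L$-Lipschitz functions on $I$, bounded above by a constant $\Phi$. Let $e\ge\max\{\theta\varepsilon,\,4\theta(\Phi-\max_IF_1)\}$. Suppose that at both points of every stage $j$,*
$$|\widehat F_j(\eta)-F_j(\eta)|\le e+4\theta(\Phi-F_j(\eta)).$$
*Then $F_k(\hat\eta)\ge\max_IF_1-8ke$ and $|\widehat F-F_k(\hat\eta)|\le3e$.*

### 4.2 Learning $Q^*$

**Algorithm 1.** Start with $\bar Q=0$. For $u=2^{E-1}\varepsilon,\dots,2\varepsilon,\varepsilon$, run the following *epoch*.

1. **Reference window** (the next $W$ observations). Put $\bar V=V_{\bar Q}$. Each pair $x$ runs one search on $[0,H]$ with $n=n_1$ and $Y(\eta)=g(\eta,\bar V(s'))$. Store its output $(\bar\eta_x,\bar J_x)$ and the average $\widehat R_x$ of the rewards seen during it. If some search is unfinished when the window ends, stop.
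2. **Update window** (the next $W$ observations). Put $Q=\bar Q-2u$. Each pair $x$ runs successive searches on $[\bar\eta_x-2u,\bar\eta_x+2u]\cap[0,H]$ with $n=n_2$ and
$$Y(\eta)=g(\eta,V_Q(s'))-g(\bar\eta_x,\bar V(s')),$$
where $Q$ is the current table. When a search returns $\widehat F$, form the *target* $\widehat{\mathcal T}=\widehat R_x+\gamma(\bar J_x+\widehat F)$ and set
$$Q(x)\leftarrow\min\big\{\bar Q(x)+2u,\ \max\{Q(x),\widehat{\mathcal T}\}\big\}.$$
3. Set $\bar Q\leftarrow Q$.

Return $\widehat Q=\bar Q$ and its greedy policy $\hat\pi$.

Each pair stores $O(1)$ numbers. Entries of $Q$ only increase within a window, so $V_Q$ can be maintained in constant time. We say that the algorithm *succeeds* if $\|\widehat Q-Q^*\|\le\varepsilon$ and $\|V^{\hat\pi}-V^*\|\le\varepsilon$.

**Error of one update.** Number the steps of an update window from $0$, and let $Q_t$ be the table before step $t$. With $\sigma_x^2$ computed from the epoch's $\bar V$, let
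$$\xi_x=k\theta\Big(550u+\frac{114\gamma\varepsilon\sigma_x^2}{KH}\Big).$$

**Lemma 4.2.** *On an event $\mathcal E$ of probability at least $1-6Te^{-\iota}$, every target computed at $x$ by a search running from step $b$ to step $t$ satisfies*
$$\mathcal TQ_b(x)-\xi_x\le\widehat{\mathcal T}\le\mathcal TQ_t(x)+\xi_x.$$

**Error caused by delays.** Each search in the update window takes $m$ visits. If $x$ has completed no search before step $t$, put $Z_t(x)=1$. Otherwise, let $b_t(x)$ be the first step of its latest completed search, and put
$$Z_t(x)=\gamma\max_{q\le LP_x}\sum_{s'}q(s')\max_{a'}Z_{b_t(x)}(s',a'),\tag{4}$$
where $q$ ranges over probability laws. Thus $Z_t\in[0,1]^{\mathcal X}$ depends on the data only through the order of the visits.

**Lemma 4.3.** *Suppose $\mathcal E$ holds, every reference window contains at least $kn_1$ visits to each pair, and $\|Z_W\|\le1/8$ in every update window. Then Algorithm 1 succeeds.*

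**Lemma 4.4.** *If an update window contains $\lceil3H\rceil$ disjoint time intervals, each with at least $2m$ visits to every pair, then $\|Z_W\|\le1/8$.*

**Theorem 4.1.** *Query the pairs in cyclic order. If $T\ge c\,\iota^5|\mathcal X|KH^3/\varepsilon^2$, then Algorithm 1 succeeds with probability at least $1-\delta$.*

**Discussion.** For $\chi^2$, this is $\widetilde O(H^3(1+H/\lambda)\varepsilon^{-2})$ samples per pair. Yang et al. (2023) need $\widetilde O(H^7\max\{H^4/\lambda^2,\lambda^2\}\varepsilon^{-4})$. Their guarantees are in expectation. Ours give expected error at most $2\varepsilon$ on taking $\delta=\varepsilon/(2H)$ and clipping $\widehat Q$ to $[0,H]$.

## 5 Results with Markovian Data

Now the data form a trajectory of a stationary policy $\pi_b$, started anywhere. Let $P^{\pi_b}$ be the induced kernel on states.

**Assumption 5.1.** The kernel $P^{\pi_b}$ is irreducible, and $\pi_b(a|s)>0$ for all $(s,a)$.

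The chain may be periodic or nonreversible. Let $d$ be its stationary law, $d(s,a)=d(s)\pi_b(a|s)$ and $d_{\min}=\min_{x\in\mathcal X}d(x)$. With $\tau_y=\min\{t\ge0:s_t=y\}$, define the maximal hitting time, the commute time and the stationary flow:
$$t_{\rm hit}=\max_{s,y}\mathbb E_s\tau_y,\qquad C(s,y)=\mathbb E_s\tau_y+\mathbb E_y\tau_s,\qquad \mu(s,y)=d(s)P^{\pi_b}(s,y).$$

Lemma 4.4 would require order $H$ tours of the state space. We show that (4) contracts without them.

**Local clocks.** For a state or pair $v$, let $n_t(v)$ count its visits before step $t$ of a window. Its clock is $\ell_t(v)=\min\{W,n_t(v)/d(v)\}$. Clocks nearly agree at states with a small commute time.

**Lemma 5.1.** *Let $W\ge c\iota(t_{\rm hit}+1/d_{\min})$. With probability at least $1-3|\mathcal X|^2We^{-\iota}$, all pairs $x=(s,a)$, $x'=(y,a')$ and all $t\le W$ satisfy*
$$\ell_W(x)\ge W/2,\qquad |\ell_t(x)-\ell_t(x')|\le6\sqrt{W\iota}\,\Big(\sqrt{C(s,y)}+2/\sqrt{d_{\min}}\Big).$$

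**Controlling the adversary.** Unrolling (4) gives a path that moves forward in the MDP and backward in time. Its transitions depend on the observed trajectory, but they are dominated by the stationary flow. This domination alone allows only a few steps with a large commute time.

**Lemma 5.2.** *Let $(y_i)$ be any $\mathcal S$-valued process adapted to a filtration $(\mathcal F_i)$ such that $\mathbb P(y_{i+1}=y\mid\mathcal F_i)\le\Lambda\mu(y_i,y)$ for all $i,y$. Then, for every integer $h\ge1$,*
$$\mathbb E\sum_{i<h}\sqrt{C(y_i,y_{i+1})}\le9\log_2(8|\mathcal S|)\,\big(\sqrt{t_{\rm hit}}+h\sqrt\Lambda\big).$$

The trivial bound is $h\sqrt{2t_{\rm hit}}$. In Lemma 5.2 the hitting time is multiplied by neither $h$ nor $\Lambda$.

**Lemma 5.3.** *If $W\ge c\big(Hm/d_{\min}+\iota^3LH^2/d_{\min}+\iota^3t_{\rm hit}\big)$, then $\|Z_W\|\le1/8$ on the event of Lemma 5.1.*

Together with Lemma 4.3, this gives the main result.

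**Theorem 5.1.** *Let Assumptions 2.1 and 5.1 hold, and let $\varepsilon\in(0,1]$. If*
$$T\ge c\Big(\iota^5\,\frac{KH^3}{d_{\min}\varepsilon^2}+\iota^4\,t_{\rm hit}\Big),$$
*then, with probability at least $1-\delta$, Algorithm 1 returns $\widehat Q$ and $\hat\pi$ with $\|\widehat Q-Q^*\|\le\varepsilon$ and $\|V^{\hat\pi}-V^*\|\le\varepsilon$.*

The algorithm is not told $\pi_b$, $d_{\min}$ or $t_{\rm hit}$. For $\chi^2$ with $\lambda=H$, the bound quoted in Section 1 improves to $\widetilde O(H^3/(d_{\min}\varepsilon^2)+t_{\rm hit})$. Up to logarithms, no algorithm does better for any $\lambda$.

**Theorem 5.2.** *Let $f(w)=(w-1)^2$, $\lambda>0$, $\gamma\ge1/2$, $\varepsilon\le1/1600$, $d_0\le1/6$ and $t_0\ge2H$. Suppose an estimator based on $T$ steps has $\|\widehat Q-Q^*\|\le\varepsilon$ with probability at least $7/8$, from every initial state, on all instances with $d_{\min}\ge d_0$ and $t_{\rm hit}\le t_0$. Then*
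$$T\ge\frac1c\Big(\frac{H^3(1+H/\lambda)}{d_0\varepsilon^2}+t_0\Big).$$

**Discussion.** For a chain that mixes, the standard bound $t_{\rm hit}=O(t_{\rm mix}/\min_sd(s))$ makes our additive term $\widetilde O(t_{\rm mix}/(|\mathcal A|d_{\min}))$. Theorem 5.2 also shows that the worst-case cost grows like $1/\lambda$ as $\lambda\to0$. The lower bound in Theorem 3.2 of Yang et al. (2023) vanishes in that limit.

## 6 Results with a Changing Behavior Policy

Let the behavior policy now depend on time and on the whole history, including the current table. Call the data *$(\nu,t_c)$-exploring* if each block $[it_c,(i+1)t_c)\subseteq[0,T)$ contains at least $\nu t_c$ visits to every pair.

**Theorem 6.1.** *If $T\ge c\big(\iota^5KH^3/(\nu\varepsilon^2)+EHt_c\big)$, then the probability that the data are $(\nu,t_c)$-exploring and Algorithm 1 fails is at most $\delta$.*

With unlimited memory, $\widetilde O(KH^3/(\nu\varepsilon^2))+t_c$ steps suffice. The successive observations at each pair can be regarded as independent draws made in advance. One can therefore store them, replay them cyclically and apply Theorem 4.1. With little memory, the factor $H$ in front of $t_c$ cannot be removed.

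**Theorem 6.2.** *Let $4\le h\le n$ be integers, $H=2h$, $|\mathcal S|=(h+1)n$ and $|\mathcal A|=3$. Take the $\chi^2$ penalty with $\lambda=1/(8|\mathcal S|)$. Let $t_c\ge c|\mathcal S|\log|\mathcal S|$ be a multiple of $8$. There are a family of MDPs and a behavior policy of period $t_c$ with the following properties for $T\le Ht_c/8$.*

*(a) On each MDP, the trajectory is $(1/(64|\mathcal S|),t_c)$-exploring with probability at least $0.99$.*

*(b) A learner that reads the trajectory once and achieves $\|\widehat Q-Q^*\|\le H/8$ with probability at least $0.9$ on each MDP needs $\widetilde\Omega(|\mathcal S|^2/H^3)$ bits of memory.*

**Discussion.** Take $n=h^3$, $t_c=8|\mathcal S|^4$ and $\varepsilon=1$, with $h$ large. Then $KH^3/\nu=O(|\mathcal S|^3)$, so replay succeeds after one block. A learner with $\widetilde O(|\mathcal X|)$ bits needs $\Omega(H)=\Omega(|\mathcal S|^{1/4})$ blocks, and Algorithm 1 uses $O(H\log H)$ blocks.

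## 7 Concluding Remarks

Under a stationary behavior policy, the $\chi^2$-penalized problem has the same minimax sample complexity, up to logarithms, with and without a stored model. Under a changing policy, the two can differ by a factor $H$.

The upper bounds cover general penalties, but we prove optimality of the leading term only for $\chi^2$. We do not treat $\varepsilon>1$, and we have not optimized constants or logarithms. As in Yang et al. (2023), the upper bounds count stored real numbers, whereas Theorem 6.2 counts bits. That theorem also uses a small $\lambda$, and we do not know whether the separation persists for $\lambda\ge H$.

# Appendix

## A Proofs of Section 3

**Proof of Proposition 3.1.** A density bounded by $L$ gives $\chi^2\le L-1$, so $K\le2HL$.

In the smooth case, put $\kappa=1/(\lambda\sigma)$. Since $\phi'(0)=1$, we have $L\le1+\kappa H$. For $w=\phi'(z)$ with $|z|\le H$, we have $|z|\ge|w-1|/\kappa$, and so
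$$\lambda f(w)=wz-\phi(z)=\int_0^z(w-\phi'(t))\,dt\ge\int_0^{|z|}(|w-1|-\kappa t)_+\,dt=\frac{(w-1)^2}{2\kappa}.$$
Hence $\chi_f\le2\kappa$. ∎

**Proof of Lemma 3.1.** Put $z=\eta-\bar V$ and $\psi=\phi(z)-z$. Then $0\le\psi\le LH$ and $g=\bar V-\psi$, so $|g|\le LH$.

Take any law $q=wP_x$ with finite penalty. The function $B=\phi(z)+\lambda f(w)-wz$ is nonnegative, and
$$P_xB=q\bar V+\mathrm{pen}_x(q)-\mathcal R_x(\bar V)+G_x(\eta).$$
Since $f\ge0$ and $\psi\le LH$, we have $\psi\le H|w-1|+\min\{B,LH\}$. Therefore
$$P_x\psi^2\le2H^2\chi^2(q\|P_x)+2LH\,P_xB.$$
Multiplying $1\le2w+(w-1)^2$ by $(\bar V-q\bar V)^2$ and integrating gives
$$\mathrm{Var}_{P_x}\bar V\le2\mathrm{Var}_q\bar V+H^2\chi^2(q\|P_x).$$
Insert both bounds in $\mathrm{Var}_{P_x}g\le2\mathrm{Var}_{P_x}\bar V+2P_x\psi^2$ and take the infimum over $q$. ∎

**Proof of Lemma 3.2.** Write $\Delta=\|U-V^*\|$, $q_x=q_x^U$, $p_x=\mathrm{pen}_x(q_x)$ and $\Sigma[\varphi]=\mathbb E\sum_t\gamma^t\varphi_{x_t}$. Since $q_x$ is optimal for $U$,
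$$q_xV+p_x\le\mathcal R_x(V)+2\|V-U\|\qquad(V\in\mathcal V).\tag{5}$$

For $x=(s,a)$, put $\omega_x=V^*(s)-\gamma q_xV^*+2\Delta$. Since $\gamma\mathcal R_x(V^*)\le V^*(s)$, inequality (5) gives $0\le\gamma p_x\le\omega_x$. By telescoping, $\Sigma[\omega]\le H(1+2\Delta)$. Also,
$$\gamma\mathrm{Var}_{q_x}V^*\le\gamma q_x(V^{*2})-(\gamma q_xV^*)^2\le\big[\gamma q_x(V^{*2})-V^*(s)^2\big]+2H\omega_x.$$
Under $\Sigma$, the bracket telescopes to a nonpositive number. Hence $\gamma\Sigma[\mathrm{Var}_qV^*]\le2H^2(1+2\Delta)$.

Now use $q_x$ in the definition of $\sigma_x^2$. Its three terms are at most
$$2\mathrm{Var}_{q_x}V^*+2Hu,\qquad H^2\chi_f(1+p_x),\qquad 2LH(u+\Delta).$$
The first bound uses $\|\bar V-V^*\|^2\le Hu$, and the last uses (5). Thus
$$\gamma\Sigma[\sigma^2]\le4H^2(1+2\Delta)+2H^2u+2H^3\chi_f(1+\Delta)+2LH^2(u+\Delta)\le10KH^2(1+u+\Delta).\qquad∎$$

**Proof of Lemma 3.3.** (a) Let $\eta^*\in[0,H]$ maximize $J_x(\cdot,V)$. We may assume $\eta^*\notin I$. Let $\eta_0=\bar\eta\pm2u$ be the endpoint of $I$ nearest to it, and put $\beta=\eta^*-\eta_0$.

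If $\beta>0$, then $\eta_0-V\ge\bar\eta-\bar V$, and $z\mapsto\phi(z+\beta)-\phi(z)$ is nondecreasing. If $\beta<0$, both statements are reversed. In either case,
$$J_x(\eta^*,V)-J_x(\eta_0,V)\le J_x(\bar\eta+\beta,\bar V)-J_x(\bar\eta,\bar V)\le\bar G.$$

(b) Write $Y=\eta-\bar\eta-D$, where $D=\phi(\eta-V)-\phi(\bar\eta-\bar V)$. The Lipschitz bounds give $|Y|,|D|\le4Lu$. By monotonicity $D\ge-D'$, where
$$D'=\phi(\bar\eta-\bar V)-\phi(\bar\eta-4u-\bar V)\ge0.$$
By (1), $P_xD'=4u+J_x(\bar\eta-4u,\bar V)-J_x(\bar\eta,\bar V)\le4u+\bar G$. Hence
$$P_x|D|\le P_xD+2P_xD'\le10u+2\bar G-P_xY.$$
Finally, $\mathrm{Var}_{P_x}Y\le P_xD^2\le4Lu\,P_x|D|$. ∎

## B Proofs of Section 4

**Proof of Lemma 4.1.** Let $I_j$ be the interval at the start of stage $j$, and let $\Delta_j=\Phi-\max_{I_j}F_j$. We prove $\Delta_j\le\Delta_1+8(j-1)e$ by induction. Note that
$$4\theta(\Delta_1+8ke)\le2e.\tag{6}$$

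If a maximizer of $F_j$ on $I_j$ is kept, then $\Delta_{j+1}\le\Delta_j$. Otherwise, by symmetry, suppose $\widehat F_j(\eta_1)\ge\widehat F_j(\eta_2)$ and a maximizer lies to the right of $\eta_2$. Put $D=F_j(\eta_2)-F_j(\eta_1)$. Concavity gives $D\ge0$ and $\max_{I_j}F_j\le F_j(\eta_2)+D$. Thus
$$\Phi-F_j(\eta_2)\le\Delta_j+D,\qquad \Phi-F_j(\eta_1)\le\Delta_j+2D.$$
By the hypothesis and (6),
$$D\le2e+4\theta(2\Delta_j+3D)\le6e+D/4,$$
so $D\le8e$. Since $\eta_2$ is kept and $F_{j+1}\ge F_j$, we get $\Delta_{j+1}\le\Delta_j+8e$.

On $I_k$, the function $F_k$ varies by at most $LH(2/3)^{k-1}\le\theta\varepsilon\le e$. So $\Phi-F_k(\hat\eta)\le\Delta_1+8ke$, which is the first claim. The second follows from the hypothesis and (6). ∎

**Proof of Lemma 4.2.** Apply Lemma E.1 to each average formed by the algorithm, conditionally on the past when that average begins. Steps outside the average contribute zero. At most three averages begin at any step, so all these bounds hold on an event $\mathcal E$ of probability at least $1-6Te^{-\iota}$. The values of $\alpha$ are given below.

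*Reference window.* For the rewards, $\alpha=\theta\varepsilon$ gives $|\widehat R_x-R(x)|\le2\theta\varepsilon$. For the search, take $\alpha=\theta\varepsilon/(KH)$. By Lemma 3.1, each stage average differs from $J_x(\eta,\bar V)$ by at most $e_x+4\theta G_x(\eta)$, where
$$e_x=\theta\varepsilon\big(1+6\sigma_x^2/(KH)\big).$$
Lemma 4.1 with $\Phi=\mathcal R_x(\bar V)$ gives
$$\bar G:=G_x(\bar\eta_x)\le8ke_x,\qquad |\bar J_x-J_x(\bar\eta_x,\bar V)|\le3e_x.\tag{7}$$

*Update window.* The functions $V_i=V_{Q_i}$ are predictable, nondecreasing in $i$, and within $2u$ of $\bar V$. Let $F_j(\eta)$ be the average of $J_x(\eta,V_i)-J_x(\bar\eta_x,\bar V)$ over the steps $i$ of stage $j$. These functions are concave and $L$-Lipschitz, and
$$F_1\le\dots\le F_k\le\Phi:=10u+2\bar G.$$
With $\alpha=\theta/(Lu)$, Lemma 3.3(b) gives $|\widehat F_j-F_j|\le\theta u+4\theta(\Phi-F_j)$ at both points. By Lemma 3.3(a),
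$$\max_IF_1\ge\mathcal R_x(V_b)-\bar G-J_x(\bar\eta_x,\bar V)=\mathcal R_x(V_b)-\mathcal R_x(\bar V)\ge-2u.$$
So Lemma 4.1 applies with $e'=\theta(48u+8\bar G)$. Since $F_k\le\mathcal R_x(V_t)-J_x(\bar\eta_x,\bar V)$, it yields
$$\mathcal R_x(V_b)-\bar G-11ke'\le J_x(\bar\eta_x,\bar V)+\widehat F\le\mathcal R_x(V_t)+3e'.$$
By (7) and $88k\theta\le1$, the error of the target on either side is at most
$$2\theta\varepsilon+\gamma(3e_x+\bar G+11ke')\le2\theta\varepsilon+\gamma(19ke_x+528k\theta u)\le\xi_x,$$
where the last step uses $\varepsilon\le u$. ∎

**Proof of Lemma 4.3.** Initially $\|\bar Q-Q^*\|\le H\le u$. Assume $\|\bar Q-Q^*\|\le u$ at the start of an epoch. It suffices to show that $\|Q_W-Q^*\|\le u/2$ and that the greedy policy of $Q_W$ is $u$-optimal.

*A comparison principle.* Suppose $U\in\mathcal V$ and $D\in\mathbb R^{\mathcal X}$ satisfy
$$D(x)\le\xi_x+\gamma\sum_{s'}q_x^U(s')\max_aD(s',a)_+\qquad\text{for all }x.\tag{8}$$
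Then $D_+$ satisfies the same inequality. Iterate it along the maximizing actions and apply Lemma 3.2. With $\Delta=\|U-V^*\|$ and $\varepsilon\le\min\{1,u\}$, we obtain
$$D\le k\theta H\big(550u+1140\,\varepsilon(1+u+\Delta)\big)\le(u+\Delta)/10.\tag{9}$$

*Statistical error.* Let $Q^\pm$ be the fixed points of $Q\mapsto\mathcal TQ\pm\xi$, so that $Q^-\le Q^*\le Q^+$. By (2), the function $Q^+-Q^*$ satisfies (8) with $U=V^*$. Likewise, $Q^*-Q^-$ satisfies (8) with $U=V_{Q^-}$, and in that case $\Delta\le\|Q^*-Q^-\|$. So (9) gives $\|Q^\pm-Q^*\|\le u/9$.

*Delay error.* We have $Q_0\le Q^*$, so Lemma 4.2 and induction give $Q_t\le Q^+$ for all $t$.

We next prove $Q^--Q_t\le3uZ_t$ by induction on $t$. At a pair with no completed search, this follows from $Q^*-Q_0\le3u$. Otherwise let $b=b_t(x)$. By Lemma 4.2,
$$Q_t(x)\ge\min\{\bar Q(x)+2u,\ \mathcal TQ_b(x)-\xi_x\}.$$
The first entry is at least $Q^-(x)$. For the second, (2), the induction hypothesis and (4) give
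$$Q^-(x)-\mathcal TQ_b(x)+\xi_x\le\gamma\,q_x^{V_{Q_b}}(V_{Q^-}-V_{Q_b})\le3uZ_t(x).$$
Consequently $\|Q_W-Q^*\|\le u/9+3u/8<u/2$.

*The policy.* Since $Q_0\le Q^*-u$, every entry was raised during the window. It is therefore at most one of its targets, and Lemma 4.2 with monotonicity gives $Q_W\le\mathcal TQ_W+\xi$.

Let $\pi$ be greedy for $Q_W$. By (2), the function $Q_W-Q^\pi$ satisfies (8) with $U=V^\pi$. For $\Delta=\|V^*-V^\pi\|$, inequality (9) gives $\Delta\le u/2+(u+\Delta)/10$. Hence $\Delta\le2u/3$. ∎

**Proof of Lemma 4.4.** Every pair begins and completes a search inside each interval. By (4) and induction, $\|Z_t\|\le\gamma^i$ at all times after the $i$-th interval. Finally, $\gamma^{3H}\le e^{-3}<1/16$. ∎

**Proof of Theorem 4.1.** By (3), $W\ge|\mathcal X|\max\{kn_1,2m\lceil3H\rceil\}$. Apply Lemmas 4.2–4.4. ∎

## C Proofs of Section 5

**Proof of Lemma 5.1.** Let $(v,v')$ be one of the following:

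- two distinct states, in which case put $C=C(v,v')$;
- a state $s$ and a pair $(s,a)$, in either order, in which case put $C=1/d(s,a)$.

Extend the trajectory indefinitely. Let $X_j$ be $1/d(v')$ times the number of visits to $v'$ from the $j$-th visit to $v$ until just before the next one. The $X_j$ are i.i.d., and
$$\mathbb EX_j=1/d(v)\le C,\qquad \mathbb EX_j^2\le2C/d(v).$$
Indeed, for two states, Lemma E.3 shows that the count is positive with probability $1/(d(v)C)$ and is then geometric with mean $d(v')C$. In the other two cases, the count is Bernoulli with mean $\pi_b(a|s)$ or geometric with mean $1/\pi_b(a|s)$.

Apply Lemma E.2 to all such $(v,v')$ and all $1\le n\le W$. The total failure probability is at most $3|\mathcal X|^2We^{-\iota}$.

Write $\ell^\circ_t(v)=n_t(v)/d(v)$. At least $n_t(v)-1$ excursions from $v$ are complete before step $t$, so
$$\ell_t^\circ(v')\ge\ell_t^\circ(v)-C-2\sqrt{\ell_t^\circ(v)C\iota}.$$
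If $\ell_t^\circ(v)\ge9C\iota$, the right side is at least $(\sqrt{\ell^\circ_t(v)}-3\sqrt{C\iota})^2$. So in all cases $\sqrt{\ell_t^\circ(v')}\ge\sqrt{\ell_t^\circ(v)}-3\sqrt{C\iota}$. The same holds with $v$ and $v'$ exchanged, and truncation at $W$ preserves both inequalities. Hence
$$|\ell_t(v)-\ell_t(v')|\le6\sqrt{WC\iota}.$$
Passing through $x,s,y,x'$ gives the second claim.

Since $\sum_xn_W(x)=W$, some pair has $\ell_W=W$. The first claim now follows from the second and $C(s,y)\le2t_{\rm hit}$. ∎

**Proof of Lemma 5.2.** Below, $\mathbb P_z$ and $\mathbb E_z$ refer to the behavior chain started at $z$. Unsubscripted symbols refer to $(y_i)$.

Fix $r\ge4\Lambda$, and first suppose $h\le r/(4\Lambda)$. Call step $i$ *long* if $C(y_i,y_{i+1})>r$. For states $s,z$, define
$$A(s,z)=\{y:\ C(s,y)>r,\ \ \mathbb P_z(\tau_y<\tau_s)\ge1/2\},\qquad N_z=\sum_{i<h}\mathbf 1\{y_{i+1}\in A(y_i,z)\}.$$
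We show that the endpoint $z=y_h$ counts half of the long steps on average, and that no fixed $z$ counts many.

*Step 1: the endpoint.* Let $\Gamma_s(z,y)=\mathbb E_z\#\{t<\tau_y:s_t=s\}/d(s)$. The strong Markov property gives
$$\Gamma_s(z',y)\le\Gamma_s(z',z)+\Gamma_s(z,y).$$
Lemma E.3(a) gives $\sum_{z'}\mu(z,z')\Gamma_s(z',z)\le1$. Therefore
$$\mathbb E[\Gamma_s(y_{j+1},y)\mid\mathcal F_j]\le\Gamma_s(y_j,y)+\Lambda.\tag{10}$$
For $s\ne y$, Lemma E.3(b) gives $\Gamma_s(z,y)=C(s,y)\,\mathbb P_z(\tau_s<\tau_y)$.

Condition on $\mathcal F_{i+1}$, and suppose step $i$ is long, from $s$ to $y$. Since $\Gamma_s(y,y)=0$, iterating (10) shows that $\mathbb P_{y_h}(\tau_s<\tau_y)$ has conditional mean at most $h\Lambda/r\le1/4$. By Markov's inequality, $y\in A(s,y_h)$ with conditional probability at least $1/2$. Thus
$$\mathbb E\#\{\text{long steps}\}\le2\,\mathbb EN_{y_h}.\tag{11}$$

*Step 2: the sets $A(s,z)$ carry little flow.* Fix $s,z$. Write $A=A(s,z)$ and $\mu_A=\sum_{y\in A}\mu(s,y)$, and let
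$$X=\sum_{y\in A}\mu(s,y)\mathbf 1\{\tau_y<\tau_s\}.$$
Then $\mathbb E_zX\ge\mu_A/2$. By the strong Markov property, $\mathbb P_z(\tau_y\le\tau_{y'}<\tau_s)\le\mathbb P_y(\tau_{y'}<\tau_s)$. Hence
$$\mathbb E_zX^2\le2\sum_{y'\in A}\mu(s,y')\sum_{y\in\mathcal S}\mu(s,y)\,\mathbb P_y(\tau_{y'}<\tau_s).$$
By Lemma E.3(b), the inner sum equals $1/C(s,y')<1/r$. So $\mu_A^2/4\le2\mu_A/r$, that is, $\mu_A\le8/r$.

*Step 3: all endpoints at once.* For fixed $z$, each indicator in $N_z$ has conditional mean at most $8\Lambda/r$. Thus $\mathbb E2^{N_z}\le(1+8\Lambda/r)^h\le e^2<8$. Jensen's inequality gives
$$\mathbb E\max_zN_z\le\log_2\sum_z\mathbb E2^{N_z}\le\log_2(8|\mathcal S|).$$
By (11), the expected number of long steps is at most $2\log_2(8|\mathcal S|)$.

*Step 4: all scales.* For general $h$, split the path into at most $1+8h\Lambda/r$ pieces of length at most $\lfloor r/(4\Lambda)\rfloor$. This gives, for every $r\ge4\Lambda$,
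$$\mathbb E\#\{i<h:C(y_i,y_{i+1})>r\}\le2\log_2(8|\mathcal S|)\,(1+8h\Lambda/r).$$
The count is always at most $h$, and it vanishes for $r\ge2t_{\rm hit}$. Integrating in $\sqrt r$ yields
$$\mathbb E\sum_{i<h}\sqrt{C(y_i,y_{i+1})}\le2h\sqrt\Lambda+2\log_2(8|\mathcal S|)\big(\sqrt{2t_{\rm hit}}+4h\sqrt\Lambda\big),$$
which implies the claim. ∎

**Proof of Lemma 5.3.** Fix a trajectory in the event of Lemma 5.1 and a pair $x$. Let $h=\lceil3H\rceil$. Using auxiliary randomness only, we construct pairs $x^i=(y_i,a_i)$ and times $t_i$, starting from $x^0=x$ and $t_0=W$.

If $x^i$ has completed a search before $t_i$, put $t_{i+1}=b_{t_i}(x^i)$. Draw $y_{i+1}$ from a maximizing $q$ in (4), and let $a_{i+1}$ be a maximizing action. Otherwise call the path *stuck*, and continue it from then on with nominal transitions and arbitrary actions. Unrolling (4) gives
$$Z_W(x)\le\gamma^h+\mathbb P(\text{stuck at some }i<h).$$

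Every transition law $q$ used at $(s,a)$ satisfies
$$q(y)\le LP_{s,a}(y)\le\frac L{d_{\min}}\,d(s)\pi_b(a|s)P_{s,a}(y)\le\frac L{d_{\min}}\,\mu(s,y).$$
So Lemma 5.2 applies with $\Lambda=L/d_{\min}$.

Consider the clock $\ell_{t_i}(x^i)$. It starts at $W/2$ or more, and it is below $m/d_{\min}$ when the path becomes stuck. Moving from $t_i$ to $t_{i+1}$ removes fewer than $2m$ visits to $x^i$, so it lowers the clock by at most $2m/d_{\min}$. Lemma 5.1 bounds the further loss from replacing $x^i$ by $x^{i+1}$. Becoming stuck at some $i<h$ therefore implies
$$\frac W2\le\frac{2hm}{d_{\min}}+6\sqrt{W\iota}\,\Big(\sum_{i<h}\sqrt{C(y_i,y_{i+1})}+\frac{2h}{\sqrt{d_{\min}}}\Big).$$
By Markov's inequality and Lemma 5.2, this has probability at most
$$\frac{4hm}{d_{\min}W}+120\log_2(8|\mathcal S|)\sqrt{\frac\iota W}\,\Big(\sqrt{t_{\rm hit}}+h\sqrt{L/d_{\min}}\Big).$$
For large $c$, this is at most $1/16$. Also $\gamma^h<1/16$. ∎

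**Proof of Theorem 5.1.** By (3), the window length $W$ meets the conditions of Lemmas 5.1 and 5.3, and $d_{\min}W/2\ge kn_1$. Apply Lemma 5.1 to each of the $2E$ windows, conditionally on its initial state. Together with $\mathcal E$, these events fail with probability at most $(3|\mathcal X|^2+6)Te^{-\iota}\le\delta$.

On their intersection, every reference window visits each pair at least $d_{\min}W/2$ times. Every update window has $\|Z_W\|\le1/8$ by Lemma 5.3. Lemma 4.3 completes the proof. ∎

**Proof of Theorem 5.2.** It suffices to prove each term separately.

*The hitting time.* Take any irreducible chain and suppose $T<t_{\rm hit}/2$. Then some $s,y$ satisfy $\mathbb P_s(\tau_y>T)>1/2$, since otherwise all expected hitting times would be at most $2T$. Compare zero rewards with reward $1$ at $y$ and $0$ elsewhere. The values $Q^*(y,\cdot)$ differ by at least $1$, but the data coincide on $\{\tau_y>T\}$. So the two error probabilities sum to more than $1/2$, a contradiction.

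Two states that switch with probability $1/t_0$, with two equally likely actions, have $d_{\min}=1/4$ and $t_{\rm hit}=t_0$. Hence $T\ge t_0/2$.

*The statistical term.* We hide a rare transition in a two-state MDP, in the style of Yang et al. (2023) and Shi et al. (2023). The states are $0,1$ and the actions are $a,b$. The pair $(1,a)$ has reward $1$ and switches state with probability $p$. The other pairs have reward $0$ and switch with probability $1/H$. With $K_0=1+H/\lambda$, consider the two values
$$p_0=\frac1{4HK_0},\qquad p_1=p_0+\frac{800\varepsilon}{H^2K_0}\le2p_0.$$
The behavior policy plays $a$ with probability $3d_0$. Both switching probabilities of its chain lie in $[1/(2H),1/H]$. So $d_{\min}\ge d_0$ and $t_{\rm hit}\le2H\le t_0$.

Let $v=V^*(1)-V^*(0)$. If $v<0$, then $V^*(0)\le\gamma V^*(0)$, forcing $V^*(1)<V^*(0)=0$. So $v\ge0$. Since $p\le1/H$, the dual form in (1) shows that $a$ is optimal at state $1$. Moreover, $\mathcal R_{(1,a)}(V^*)=V^*(1)-\Psi_p(v)$, where
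$$\Psi_p(v)=\max_{q\in[0,1]}\Big\{qv-\frac{\lambda(q-p)^2}{p(1-p)}\Big\}=pv+\frac{p(1-p)v^2}{4\lambda}.$$
For $v\in[0,H]$, the maximizer is $\Psi_p'(v)\le pK_0\le1/(2H)$, so it is feasible. It follows that
$$V^*(1)=H(1-\gamma\Psi_p(v))\ge H/2.$$
Also $V^*(0)\le\gamma(V^*(0)+v/H)$, so $V^*(0)\le v$ and $v\ge H/4$.

Let $v_0,v_1$ be the values of $v$ in the two instances. Suppose their Q-functions were within $2\varepsilon$. Then $|v_1-v_0|\le4\varepsilon$ and $|\Psi_{p_1}(v_1)-\Psi_{p_0}(v_0)|\le4\varepsilon/H$. As $\Psi'_{p_1}\le1/(2H)$, this gives $\Psi_{p_1}(v_0)-\Psi_{p_0}(v_0)\le6\varepsilon/H$. But $p_0+p_1\le1/2$, so
$$\Psi_{p_1}(v_0)-\Psi_{p_0}(v_0)\ge(p_1-p_0)\Big(v_0+\frac{v_0^2}{8\lambda}\Big)\ge\frac{(p_1-p_0)HK_0}{128}>\frac{6\varepsilon}H,$$
a contradiction.

The estimator therefore distinguishes the instances, and their trajectory laws have total variation distance at least $3/4$. By Pinsker's inequality and the chain rule,
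$$\frac98\le\mathrm{KL}\le3d_0T\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{c\,d_0T\varepsilon^2}{H^3K_0}.\qquad∎$$

## D Proofs of Section 6

**Proof of Theorem 6.1.** Each window contains at least $W/t_c-2$ whole blocks. By (3),
$$W\ge kn_1/\nu+\lceil3H\rceil(2m/\nu+t_c)+2t_c.$$
On exploring data, every reference search therefore finishes. Lemma 4.4 applies to groups of $\lceil2m/(\nu t_c)\rceil$ consecutive blocks. Conclude with Lemmas 4.2 and 4.3. ∎

**Proof of Theorem 6.2.** Take an instance of the problem in Lemma E.4.

*The MDP.* The states are $(j,y)$ with $0\le j\le h$ and $y\in[n]$. The actions are $A$, $B$ and *reset*.

- Reset has reward $0$ and moves to a uniformly random state.
- In layer $0$, actions $A$ and $B$ stay in place, with reward $\mathbf 1\{y\ne1\}$.
- In layer $j\ge1$, action $A$ has reward $0$ and moves uniformly on $\{(0,2)\}\cup\{(j-1,v):y\in A_v^j\}$. Action $B$ does the same with the sets $B_v^j$.

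Let $Q^0,V^0$ be the optimal values when $\mathcal R_x(V)$ is replaced by the minimum of $V$ on the support of $P_x$. A point mass on this support has penalty at most $\lambda|\mathcal S|=1/8$. Hence $Q^0\le Q^*\le Q^0+H/8$.

At $(0,1)$, every action has reward $0$ and can return to $(0,1)$. So $V^0(0,1)=0$, and reset has value $0$ everywhere. Also $V^0(0,y)=H$ for $y\ne1$.

By induction on $j$, action $A$ at $(j,y)$ has value $0$ if $y\in A^j_{z_{j-1}}$, and value at least $\gamma^jH$ otherwise. The same holds for $B$. Thus $V^0(j,z_j)=0$, while $V^0(j,y)\ge\gamma^jH\ge H/2$ for $y\ne z_j$. Consequently, if $\|\widehat Q-Q^*\|\le H/8$, then $z_h$ is the unique minimizer of $y\mapsto\max_a\widehat Q((h,y),a)$.

*The behavior policy.* Each player is identified by a parity and a letter. Divide each block into four equal slots, assigned to (odd, $A$), (odd, $B$), (even, $A$) and (even, $B$), in this order. During a player's slot, the policy resets in layers of the other parity. In layers of the player's parity, it plays the player's letter or resets, each with probability $1/2$.

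Each pair has a slot in which its action is played at its state with probability at least $1/2$. In any two consecutive steps of that slot, the conditional probability of a reset followed by a visit to this pair is at least $1/(4|\mathcal S|)$. The pair's count thus dominates a binomial variable with mean $t_c/(32|\mathcal S|)$. It falls below half of this mean with probability at most $e^{-t_c/(256|\mathcal S|)}$. A union bound over pairs and blocks proves (a).

*The reduction.* Each player can simulate their own slots from their own input. At the end of a slot, they pass on the current state and the learner's $M$ bits of memory. The first $T\le Ht_c/8$ steps occupy at most $h$ slots, and hence at most $\lceil h/2\rceil<h$ rounds. The last player recovers $z_h$ with probability at least $0.9$. Lemma E.4 gives
$$h\big(M+\lceil\log_2|\mathcal S|\rceil\big)=\widetilde\Omega(n^2).$$
Since $h\le n$, we conclude that $M=\widetilde\Omega(n^2/h)=\widetilde\Omega(|\mathcal S|^2/H^3)$. ∎

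## E Auxiliary Lemmas

The first two lemmas are standard concentration inequalities.

**Lemma E.1.** *Let $(Y_t)$ be adapted with $|Y_t|\le B$, conditional means $\bar Y_t$ and conditional variances $v_t$. Fix $0<\alpha\le1/(2B)$. With probability at least $1-2e^{-\iota}$, for all $n$,*
$$\Big|\sum_{t\le n}(Y_t-\bar Y_t)\Big|\le\alpha\sum_{t\le n}v_t+\frac\iota\alpha.$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp\big(\pm\alpha\sum(Y_t-\bar Y_t)-\alpha^2\sum v_t\big)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma E.2.** *If $X_j\ge0$ are i.i.d., then $\sum_{j\le n}X_j\ge n\mathbb EX_1-\sqrt{2n\iota\,\mathbb EX_1^2}$ with probability at least $1-e^{-\iota}$.*

*Proof.* For $\alpha>0$, we have $\mathbb Ee^{-\alpha X_1}\le\exp(-\alpha\mathbb EX_1+\alpha^2\mathbb EX_1^2/2)$. Optimize the Chernoff bound. ∎

**Lemma E.3** (Aldous and Fill, 2002, Section 2.2). *Consider a finite irreducible chain, not necessarily reversible. Let $\tau_s^+=\min\{t\ge1:s_t=s\}$.*

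*(a) $\mathbb E_z\#\{0\le t<\tau_z^+:s_t=s\}=d(s)/d(z)$.*

*(b) For $s\ne y$, $\mathbb P_s(\tau_y<\tau_s^+)=1/(d(s)C(s,y))$. Hence, starting at $s$, the number of visits to $s$ before $\tau_y$ is geometric with mean $d(s)C(s,y)$.*

**Lemma E.4** (multilayer hidden pointer chasing; Assadi et al., 2024, Result 2). *Let $h\le n$. For $j\in[h]$ and $v\in[n]$, let $A_v^j,B_v^j\subseteq[n]$ have exactly one common element. Define $z_0=1$ and $\{z_j\}=A^j_{z_{j-1}}\cap B^j_{z_{j-1}}$.*

*Four players hold, respectively, the $A$-sets of odd layers, the $B$-sets of odd layers, the $A$-sets of even layers and the $B$-sets of even layers. In a round, the two players of one parity communicate, and the round ends with a message to the other two. Any randomized protocol with fewer than $h$ rounds that finds $z_h$ with probability at least $0.9$ on every input communicates $\widetilde\Omega(n^2)$ bits.*
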